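# Composition on Overlapping Samples for Statistical Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical Privacy (SP) protects a database entry through the adversary's uncertainty about the other entries. Breutigam and Reischuk obtain composition bounds for arbitrary queries by answering them on disjoint samples. This paper asks how the samples may overlap, and determines the worst-case privacy loss for every overlap pattern and every order of the queries.

If the critical entry is connected to a cycle of samples, queries that individually leak nothing can expose it, even when the samples are secret. Without such a cycle, nonadaptive queries compose exactly as in Differential Privacy (DP). Adaptive queries obey a different law, for which we give an exact formula. It depends on the order of the queries, and the loss of $m$ queries can grow like $m$ instead of $\sqrt m$. A random order restores the square-root law in root mean square, up to the factor $e=2.718\ldots$, and this constant is optimal.

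**Index Terms:** privacy, sampling, composition, adaptivity

## 1. Introduction

In DP, a query that does not read an entry costs that entry nothing. In SP such a query can be harmful, because it reveals something about the entries that provide the cover. Breutigam and Reischuk [1] avoid this effect by partitioning the database. Their *templates* can describe arbitrary families of samples, but their composition bounds require that no entry is used twice.

It is natural to ask which other templates admit a composition theorem. Some restriction is needed. If $x,y,z$ are uniform modulo 3, each of $x+y$, $y+z$ and $z+x$ is independent of every single entry, yet together they determine all three. We show that cycles are the only obstruction, and we compute the price of every other kind of overlap.

The paper proves four results.

- On tree-shaped templates, the optimal composition theorem of DP holds for nonadaptive SP queries and is tight (Theorem 4.1).
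- For adaptive queries, the worst case is given by an explicit recursion, for every tree, every order and arbitrary privacy curves of the single queries (Theorem 4.2). This is the main result.
- A random order limits the price of adaptivity to the sharp factor $e$ (Theorem 4.3).
- For every sampling technique, the worst $\delta$ produced by perfectly private queries equals the probability that the critical entry is connected to a cycle (Theorem 4.4).

Sections 2 and 3 provide the notions and tools. Section 4 contains the theorems, and Section 5 evaluates them for concrete templates.

### 1.1. Related Results

Bhaskar et al. [2] compose noiseless queries by refreshing much of the database between them. Bassily et al. [3] define distributional privacy by comparison with a simulator. Desfontaines et al. [4] give composition bounds in terms of the dependence between the queries. For a fixed database and otherwise unrestricted queries, the general bounds known to us are those of [1] for disjoint samples.

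That such notions can fail to compose is well known [5], [6]. Bai et al. [7] construct mechanisms with zero leakage that reveal the database when repeated. They also show that linear composition on the same data forces DP-style inequalities. One of their examples releases XORs of entries, a device we use as well. Outputs independent of each single entry are studied by Rassouli et al. [8]. Our question differs from [7] in that we restrict the overlap and leave the mechanisms arbitrary.

In DP, overlap matters only through the queries that a single entry takes part in [9]. Adaptivity and order are known to affect the optimal bounds for bounded-range mechanisms [10], [11], but the square-root law remains valid there. We use the tradeoff functions of Dong et al. [12], which were brought to SP in [13], and the concurrent composition theorem [14], [15].

## 2. Databases, Queries and Privacy

A database consists of independent entries $x_1,\dots,x_n$ with a common finite support $W$. Their distributions are public and may differ. A query $F$ on a sample $\sigma\subseteq[n]$ is a Markov kernel from $W^\sigma$ to a finite set, evaluated with fresh coins. Let $\bar F$ be the law of its answer, and $F_{i,v}$ the law given $x_i=v$.

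The privacy curve of two laws is $\Delta_{P,Q}(\varepsilon)=\max_S\,(P(S)-e^\varepsilon Q(S))$. A query is $(\varepsilon,\delta)$-SP if $\Delta_{F_{i,v},F_{i,w}}(\varepsilon)\le\delta$ for all $i,v,w$. It is *perfectly private* if it is $(0,0)$-SP. An equivalent description by hypothesis tests is more convenient here.

**Definition 2.1 (Power Curve).** The power curve of $(P,Q)$ is
$$\beta_{P,Q}(\alpha)=\max\{\mathbb E_P\varphi:\ 0\le\varphi\le1,\ \mathbb E_Q\varphi\le\alpha\}.$$
We write $(P,Q)\preceq\beta$ if $\beta_{P,Q}\le\beta$.

Power curves are one minus the tradeoff functions of [12]. They are exactly the continuous, concave, nondecreasing maps $\beta:[0,1]\to[0,1]$ with $\beta(\alpha)\ge\alpha$. For $\beta=\beta_{P,Q}$ and $\lambda,\nu\ge0$ put
$$D_\beta(\lambda,\nu)=\int\max(\lambda\,dP,\nu\,dQ)=\max_\alpha\,\big(\lambda\beta(\alpha)+\nu(1-\alpha)\big).$$
Then $\Delta_{P,Q}(\varepsilon)=D_\beta(1,e^\varepsilon)-e^\varepsilon$. By concavity, $\beta\le\beta'$ iff $D_\beta\le D_{\beta'}$.

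We need three operations: the curve $\beta^\dagger$ of the swapped pair, the curve $\beta\otimes\beta'$ of the product pair, and the composition $\beta\circ\beta'$ of functions. An empty product is the identity. If $\beta'=\beta_{P',Q'}$, then
$$\beta^\dagger(\alpha)=\max\{u:\ 1-\beta(1-u)\le\alpha\},\tag{1}$$
$$D_{\beta\otimes\beta'}(\lambda,\nu)=\int D_\beta(\lambda\,dP',\nu\,dQ').\tag{2}$$

The following facts will be used.

- **(F1)** The relation $\preceq\beta$ is preserved by common postprocessing and by mixing pairs. In particular, if $(P_u,Q_{u'})\preceq\beta$ for all $u,u'$, the same holds for any mixture of the $P_u$ against any mixture of the $Q_{u'}$.
- **(F2)** If $(P,Q)\preceq\beta$ and $(Q,S)\preceq\beta'$, then $(P,S)\preceq\beta\circ\beta'$.
- **(F3)** The three operations are monotone and preserve increasing pointwise convergence on $(0,1]$.

The first two follow from the definition and concavity. For (F3), note that such convergence is equivalent to increasing convergence of $D$. This settles $\dagger$, and it settles $\otimes$ by (2) and monotone convergence. For $\circ$, use the continuity of the outer limit curve and $\beta'(\alpha)\ge\alpha>0$.

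**Definition 2.2 ($\beta$-Privacy).** A query $F$ is $\beta$-private if $(F_{i,v},\bar F)\preceq\beta$ for all $i,v$.

The usual SP hypothesis is $(F_{i,v},F_{i,w})\preceq\beta$ for all $i,v,w$. It implies $\beta$-privacy by (F1). Conversely, $\beta$-privacy implies the usual hypothesis with $\beta\circ\beta^\dagger$.

An *oracle* answers a fixed number of requests, with requests and answers from finite sets. It is specified by the law of the next answer after every history. For oracles, $(O,O')\preceq\beta$ means that the transcripts satisfy this relation for every adversary.

The next lemma is the concurrent composition theorem of Lyu [14] and of Vadhan and Zhang [15]. We include a proof of the one-sided form needed here.

**Lemma 2.1.** *Let $(O_1,O_1')\preceq\beta$ and $(O_2,O_2')\preceq\beta'$. An adversary interleaves requests to independent copies of either $O_1,O_2$ or $O_1',O_2'$. Then the two transcript laws satisfy $\preceq\beta\otimes\beta'$.*

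*Proof.* By (F1) we may assume that the adversary is deterministic and uses all requests. For a history $h$ of the first pair, let $\beta_h$ be the least power curve that bounds every continuation. Thus $D_{\beta_h}$ is the maximum of $D$ over all strategies. Define $\beta'_{h'}$ likewise for the second pair.

Suppose a request at $h$ has answer laws $P,Q$. The continuation can be chosen separately for each answer $a$, so
$$\sum_aD_{\beta_{ha}}(\lambda P(a),\nu Q(a))\le D_{\beta_h}(\lambda,\nu).$$
By (2) this remains true after tensoring all curves with $\beta'_{h'}$. The same holds with the two pairs exchanged. Now sum
$$D_{\beta_h\otimes\beta'_{h'}}\big(\lambda\Pr[h,h'],\ \nu\Pr{}'[h,h']\big)$$
over the joint histories of length $t$, where $\Pr$ and $\Pr'$ refer to the two experiments. This sum does not increase with $t$. It starts at no more than $D_{\beta\otimes\beta'}(\lambda,\nu)$ and ends at the value of $D$ for the full transcripts. ∎

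## 3. Templates and Their Overlap

**Definition 3.1 (Overlap Graph).** A template is a sequence $\tau=(\tau_1,\dots,\tau_m)$ of nonempty subsets of $[n]$. A sampling technique is a random template, independent of the database. The overlap graph of $\tau$ is the bipartite graph that joins entry $i$ to sample $k$ iff $i\in\tau_k$.

The $k$-th query is evaluated on $\tau_k$. In an adaptive composition it may depend on the earlier answers, and its privacy hypothesis must hold for every value of these answers. Let $P_v$ be the law of all $m$ answers given that the critical entry $x_j$ equals $v$.

Only the component of $j$ in the overlap graph matters. All other answers come from entries independent of that component, so the adversary can simulate them. For a partition, the component contains a single sample. Two samples with two common entries already form a cycle.

**Definition 3.2 (Successor).** Let the component of $j$ be a tree, and consider the path from one of its samples $l$ to $j$.

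- The first entry on the path is the *anchor* $i_l$.
- Sample $l$ lies *behind* all other samples on the path.
- The first sample $k>l$ on the path is the *successor* of $l$, written $l\to k$.
- If there is no such sample, $l$ is *free*.

**Example 1.** Take the chain $\tau_k=\{k,k+1\}$ for $k=1,\dots,m$. For $j=1$ all samples are free. For $j=m+1$ we have $1\to2\to\dots\to m$, and only sample $m$ is free.

## 4. Composition

In Sections 4.1–4.3 the component of $j$ is a fixed tree, which the adversary may know. Indices $k,l$ of samples range over this tree.

### 4.1. Nonadaptive Composition

**Theorem 4.1.** *Let the $k$-th query satisfy $(F_{i,v},F_{i,w})\preceq\beta_k$ for all $i,v,w$. If the composition is nonadaptive, or if all samples are free, then*
$$(P_v,P_w)\preceq\bigotimes_k\beta_k .$$
*For $(\varepsilon_k,\delta_k)$-SP queries this is the optimal DP composition bound, and it is attained on every tree.*

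*Proof.* Nonadaptive queries can be reordered by their distance from $j$, which makes all samples free. Then no earlier query has read an entry of $\tau_k\setminus\{i_k\}$, and none of these entries is $j$. Given $x_j$ and the earlier answers, the $k$-th answer is therefore a mixture of the laws $F_{i_k,u}$, $u\in W$. By (F1), its conditional laws under $v$ and $w$ satisfy $\preceq\beta_k$. Backward induction with (2) gives the bound.

For tightness take uniform bits. Query $k$ releases $x_i\oplus x_{i_k}$ for all $i\in\tau_k$, together with the extremal $(\varepsilon_k,\delta_k)$ randomized response [16] to $x_{i_k}$. The XORs are independent of each single entry, so the query is $(\varepsilon_k,\delta_k)$-SP. Together, the XORs reveal every $x_{i_k}\oplus x_j$. This turns the responses into independent responses to $x_j$. ∎

### 4.2. Adaptive Composition

An adaptive adversary can first learn about entries far from $j$, and then choose a query that exploits this knowledge. To account for this, let the $k$-th query be $\beta_k$-private, and define in increasing order of $k$
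$$B_k=\Big(\bigotimes_{l\to k}B_l\Big)\circ\beta_k,\qquad B=\bigotimes_{k\text{ free}}\big(B_k\circ B_k^\dagger\big).\tag{3}$$

**Lemma 4.1.** *Every adaptive composition satisfies $(P_v,P_w)\preceq B$.*

*Proof.* For each sample $k$ fix a finite menu of $\beta_k$-private queries containing those the adversary may use. Let $O_v$ be the oracle that draws a database with root entry $v$ and answers queries on the samples in their order. Let $O_*$ answer each query $F$ by an independent draw from $\bar F$. We prove for all rooted trees, by induction on the number of samples, that
$$(O_v,O_*)\preceq\bigotimes_{k\text{ free}}B_k\qquad\text{and}\qquad(O_v,O_w)\preceq B.\tag{4}$$
With no samples this is trivial.

*Removing the last sample.* Deleting the last sample $t$ splits the tree. One part $T_0$ contains the root and $i_t$. For every $i\in I=\tau_t\setminus\{i_t\}$ there is a part $T_i$, which we root at $i$. Sample $t$ is free. The free samples of the $T_i$, $i\in I$, are exactly those with successor $t$. All other successors are unchanged.

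*Auxiliary oracles.* We define five oracles that serve the samples of the $T_i$, $i\in I$, and finally sample $t$. Their last request consists of a query $F$ and two distributions $\pi_1,\pi_2$ on $W$. For $c\in\{1,2\}$:

- $H_c$ draws the entries of the $T_i$ and answers truthfully. For the last request it draws $u\sim\pi_c$ and evaluates $F$ on $u$ and $(x_i)_{i\in I}$.
- $H_c'$ treats the last request in the same way, but answers all earlier ones as $O_*$ does.
- $H_*$ answers all requests as $O_*$ does.

Condition on $(x_i)_{i\in I}$. Then the $T_i$ are served by independent oracles, and the last answer is the same postprocessing for $H_c$ and $H_c'$. The induction hypothesis, Lemma 2.1 and (F1) give
$$(H_c,H_c')\preceq\bigotimes_{l\to t}B_l .$$

Under $H_c'$ the earlier answers are independent of the entries and have the same law as under $H_*$. Given these answers, the last one has law $\sum_u\pi_c(u)F_{i_t,u}$ under $H_c'$ and law $\bar F$ under $H_*$. Hence $(H_c',H_*)\preceq\beta_t$. By (F2),
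$$(H_c,H_*)\preceq B_t,\qquad(H_1,H_2)\preceq B_t\circ B_t^\dagger.\tag{5}$$

*Reassembling the tree.* Run an oracle for $T_0$ alongside an independent auxiliary oracle. In the last request, let the adversary submit the posterior laws $\pi_1,\pi_2$ of $x_{i_t}$. They are computed from the transcript of $T_0$ for root value $v$ and $w$, respectively. An undefined posterior is chosen arbitrarily. Only finitely many requests arise.

The likelihood of a fixed transcript is $\prod_kF_k(a_k\mid x_{\tau_k})$, where $F_k$ is the query asked in it. Before the last request this product factors over the parts of the tree. So in the real experiment with root value $v$, given the earlier answers, $x_{i_t}$ has law $\pi_1$ and is independent of the entries of the $T_i$, $i\in I$.

Consequently $O_v^{T_0}$ together with $H_1$ reproduces $O_v$ exactly. Likewise $O_w^{T_0}$ with $H_2$ reproduces $O_w$, and $O_*^{T_0}$ with $H_*$ reproduces $O_*$. Now (4) follows from Lemma 2.1, (5) and the induction hypothesis for $T_0$. ∎

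The matching attack uses the entries as one-time pads. Each query encrypts a hidden value. Its successor decrypts this value, increases its bias and encrypts it again.

**Lemma 4.2.** *For every tree and all curves $\beta_k$ there is a sequence of database distributions, values $v,w$ and adaptive compositions of $\beta_k$-private queries with $D_{\beta_{P_v,P_w}}\to D_B$ pointwise. The queries can be chosen symmetric.*

*Proof.* Let $N=2^b$ and identify $\{0,1\}^b$ with $\{0,\dots,N-1\}$. Each entry $x_i=(x_i^1,\dots,x_i^m)$ consists of $m$ independent uniform blocks of $b$ bits. Let $v$ be all zeros and $w$ all ones.

*Hidden values.* We recursively define the law of a block $Z_k$. Let $B_k^b$ denote its power curve against the uniform law, and put $C_k^b=\bigotimes_{l\to k}B_l^b$.

Let $V_k$ be the randomized $p$-value of the Neyman–Pearson test of the uniform law against the law of independent $(Z_l)_{l\to k}$. On uniform input, $V_k$ is uniform on $[0,1]$. On input $(Z_l)_{l\to k}$, it has distribution function $C_k^b$. If there is no $l\to k$, it is a fresh uniform number.

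Let the randomized map $G_k$ output the least $z$ with $V_k\le\beta_k((z+1)/N)$, and set $Z_k=G_k((Z_l)_{l\to k})$. Then
$$\Pr[Z_k<z]=C_k^b(\beta_k(z/N)),\qquad z=1,\dots,N.$$
By concavity the point probabilities are nonincreasing. So $B_k^b$ is the linear interpolation of these values, with value $0$ at $0$. The grids are nested, and induction with (F3) gives $B_k^b\uparrow B_k$ on $(0,1]$ as $b\to\infty$. The same calculation for uniform input shows
$$(G_k(\text{uniform}),\ \text{uniform})\preceq\beta_k.\tag{6}$$

*The queries.* For $l\to k$ let $i_l'\ne i_k$ be the entry through which the path from $l$ enters $\tau_k$. Query $k$ releases

1. the blocks $x_i^h\oplus x_{i_k}^h$ for all $i\in\tau_k\setminus\{i_k\}$ and $h>k$;
2. the block $y_k=x_{i_k}^k\oplus G_k\big((c_l\oplus x_{i_l'}^l)_{l\to k}\big)$.

Here $c_l=y_l\oplus x_{i_l}^l\oplus x_{i_l'}^l$ is a constant supplied by the adversary. He knows it, because every sample strictly between $l$ and $k$ on the path has an index below $l$ and has released its XORs in block $l$.

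*Each query is $\beta_k$-private.* Fix arbitrary constants $c_l$. The two parts read different blocks, so they are independent, also given any one entry. Part 1 is uniform given any one entry. Part 2 is uniform given an entry other than $i_k$, because of the pad $x_{i_k}^k$. Given entry $i_k$, the input of $G_k$ is uniform, and (6) applies.

*The attack.* In the actual run, $c_l\oplus x_{i_l'}^l=y_l\oplus x_{i_l}^l$. By induction, $y_k\oplus x_{i_k}^k$ has the law of $Z_k$. It depends only on the coins of query $k$ and of the queries whose chain of successors reaches $k$. For distinct free samples these values are therefore independent.

If $k$ is free, all other samples on its path have released their XORs in block $k$. So the adversary can compute $Z_k\oplus x_j^k$. This is $Z_k$ under $v$ and $N-1-Z_k$ under $w$.

Add a uniform number from $[0,1)$, divide by $N$, and test whether the result is at most $u$. The test accepts with probability $B_k^b(u)$ under $v$ and $1-B_k^b(1-u)$ under $w$. By (1), the pair has power curve at least $B_k^b\circ(B_k^b)^\dagger$. The product of these curves over the free samples increases to $B$ by (F3).

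*Symmetry.* Attach to entry $i$ an independent label, equal to $i$ with probability $1-\eta$ and uniform on $[n]$ otherwise. If the labels in the sample are exactly the elements of $\tau_k$, arrange the values by label and apply the query $F$ above. Otherwise draw the answer from $\bar F$.

The new query is symmetric, and its unconditional law is $\bar F$. The values are identically distributed, so its law given one entry is a mixture of $\bar F$ and laws $F_{i,u}$. Hence it is $\beta_k$-private. If $v$ and $w$ receive the label $j$, the transcript laws change by at most $n\eta$ in total variation. Let $\eta\to0$. ∎

The two lemmas give the main result.

**Theorem 4.2 (Composition).** *Let the component of $j$ be a tree. For every $\varepsilon\ge0$, the least $\delta$ such that all adaptive compositions of $\beta_k$-private queries achieve $(\varepsilon,\delta)$-SP for $j$, for all database distributions, is*
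$$\delta=\max_\alpha\,\big(B(\alpha)-e^\varepsilon\alpha\big),$$
*with $B$ given by (3).*

The formula is simplest for the Gaussian curves $g_\gamma(\alpha)=\Phi(\Phi^{-1}(\alpha)+\gamma)$, where $\Phi$ is the standard normal distribution function. We have $g_\gamma^\dagger=g_\gamma$. Under $\circ$ the parameters add, and under $\otimes$ their squares add [12]. So for $\beta_k=g_{\gamma_k}$ we get $B=g_{2R}$, where
$$r_k=\gamma_k+\rho_k,\qquad\rho_k^2=\sum_{l\to k}r_l^2,\qquad R^2=\sum_{k\text{ free}}r_k^2.\tag{7}$$

If all samples are free, then $R=\|\gamma\|_2$ and the attack above is nonadaptive. With Theorem 4.1, this shows that $g_{2\|\gamma\|_2}$ is the exact nonadaptive worst case. For the last entry of the chain in Example 1, however, $R=\|\gamma\|_1$.

Under the usual hypothesis $(F_{i,v},F_{i,w})\preceq g_{\gamma_k}$, the adaptive worst case lies between $g_R$ and $g_{2R}$, by the remark after Definition 2.2.

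### 4.3. Composition in Random Order

An order that is good for one end of a chain is bad for the other end. A curator who must protect all entries can use the samples in a uniformly random order. Each sample keeps its budget $\gamma_k$, and the order may be published.

The analysis leads to the differential equation
$$(1-t)Y'=(1+\sqrt Y)^2,\qquad Y(0)=0,\qquad0\le t<1.\tag{8}$$
Let
$$\psi(z)=\int_0^z\frac{du}{(1+\sqrt u)^2}=2\ln(1+\sqrt z)-\frac{2\sqrt z}{1+\sqrt z}.$$
The unique solution of (8) is given by $\psi(Y(t))=-\ln(1-t)$. This implies $(1-t)Y(t)\to e^2$ as $t\to1$. Moreover, (8) is equivalent to the first of the following identities, and the second follows:
$$(1-t)Y(t)=\int_0^t(1+2\sqrt Y),\qquad\int_0^1(1+2\sqrt Y)=e^2.\tag{9}$$

We generate the order by independent uniform times $t_k\in[0,1]$. Every sample is free or has exactly one successor, so (7) gives
$$R^2=\sum_k(r_k^2-\rho_k^2)=\sum_k(\gamma_k^2+2\gamma_k\rho_k).\tag{10}$$

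**Lemma 4.3.** *For every tree, $\mathbb E R^2\le e^2\|\gamma\|_2^2$.*

*Proof.* By homogeneity let $\|\gamma\|_2=1$. Define the polynomials
$$f(t)=\sum_k\mathbb E[\rho_k^2\mid t_k=t],\qquad f_+(t)=\sum_k\mathbb E[r_k^2\mid t_k=t].$$
Minkowski's inequality gives $f_+\le(1+\sqrt f)^2$.

Let $k$ be the $d$-th sample after $l$ on the path from $l$ to $j$. Then $l\to k$ iff $t_l<t_k$ and the $d-1$ samples in between have times below $t_l$. The value $r_l$ depends only on $t_l$ and the times behind $l$. For given $l$ and $d$ there is at most one such $k$. Therefore
$$f(t)\le\sum_l\sum_{d\ge1}\int_0^tu^{d-1}\,\mathbb E[r_l^2\mid t_l=u]\,du\le\int_0^t\frac{(1+\sqrt{f(u)})^2}{1-u}\,du=:J(t).$$
Thus $(1-t)J'\le(1+\sqrt J)^2$, which gives $\psi(J(t))\le-\ln(1-t)$. Hence $f\le J\le Y$. By (10) and (9),
$$\mathbb E R^2=\int_0^1(f_+-f)\le\int_0^1(1+2\sqrt Y)=e^2.\qquad∎$$

**Lemma 4.4.** *There are trees and budgets for which $\mathbb E R^2/\|\gamma\|_2^2$ is arbitrarily close to $e^2$.*

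*Proof.* Let the entries be the vertices of the complete $d$-ary tree of height $h$ with root $j$, and let the samples be its edges. An edge at level $\ell\in\{1,\dots,h\}$ gets $\gamma^2=d^{-\ell}$. Then $\|\gamma\|_2^2=h$.

Let $X_h(t)$ be the value of $R^2$ when only samples with times below $t$ are present. For a top edge $c$ we have $\gamma_c^2=1/d$ and $\rho_c^2=X^c_{h-1}(t_c)/d$, where the $X^c_{h-1}$ are independent copies belonging to the subtrees. So (10) gives $X_0=0$ and
$$X_h(t)=\frac1d\sum_{c=1}^d\mathbf 1[t_c<t]\Big(1+2\sqrt{X^c_{h-1}(t_c)}+X^c_{h-1}(t)\Big).$$
By induction $X_h\le h^2$, so the variance of this average is $O(1/d)$ for fixed $h$. Induction and dominated convergence show that $X_h(t)\to Y_h(t)$ in $L^2$ as $d\to\infty$, where $Y_0=0$ and
$$Y_h(t)=t\,Y_{h-1}(t)+\int_0^t\big(1+2\sqrt{Y_{h-1}}\big).$$

This recursion is monotone, and by (9) it has $Y$ as a fixed point on $[0,1)$. So the $Y_h$ increase there to a limit bounded by $Y$. The limit satisfies the first identity in (9), hence (8), and therefore equals $Y$. By monotone convergence,
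$$Y_h(1)-Y_{h-1}(1)=\int_0^1\big(1+2\sqrt{Y_{h-1}}\big)\longrightarrow e^2.$$
Thus $Y_h(1)/h\to e^2$. ∎

**Theorem 4.3.** *For a uniformly random order on a tree with at most $m$ samples,*
$$\sqrt{\mathbb E R^2}\le e\,\|\gamma\|_2,$$
*and $e$ cannot be replaced by a smaller constant. Furthermore, for $0<\eta<1$, with probability at least $1-\eta$,*
$$R\le\|\gamma\|_2\sqrt{\log_2(m(m+1)/\eta)}.$$

*Proof.* It remains to prove the tail bound. Let the *rank* of a sample be the length of its chain of successors, counting the sample itself. Let $L$ be the largest rank. Write $S_a$ and $\Gamma_a$ for the Euclidean norms of the $r_k$ and the $\gamma_k$ of rank $a$. By (7), $S_a\le\Gamma_a+S_{a+1}$. Hence $R=S_1\le\sum_a\Gamma_a\le\sqrt L\,\|\gamma\|_2$.

The rank of a sample is the number of record times along its path. The record indicators of a random permutation are independent with means $1,\frac12,\frac13,\dots$. So $\mathbb E\,2^{\text{rank}}\le\prod_{a\le m}(1+1/a)=m+1$. Markov's inequality and a union bound finish the proof. ∎

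### 4.4. Cycles and Secret Templates

For a sampling technique $\mathcal T$, let $\kappa_j(\mathcal T)$ be the probability that the component of $j$ contains a cycle. One might hope that cycles are harmless when the template is secret, the entries are identically distributed and the queries are symmetric. The next lemma rules this out.

**Lemma 4.5.** *Let the entries be uniform on the prime field $\mathbb F_p$. There is a symmetric, perfectly private query with the following property. If it is asked on all $m$ samples of any technique $\mathcal T$ with sample sizes at most $s$, then for some $v$,*
$$\Delta_{P_v,P_0}(\varepsilon)\ge\kappa_j(\mathcal T)-\frac1{p-1}-\frac{e^\varepsilon(ms^2)^{2m}}p .$$

*Proof.* The query draws a uniform $c_i\in\mathbb F_p\setminus\{0\}$ for each member of the sample and one uniform shift $\xi\in\mathbb F_p$. It releases the multiset of pairs $(c_i,y_i)$ with $y_i=c_ix_i+\xi$. Given the $c_i$ and any one entry, the vector $(y_i)$ is uniform. So the query is perfectly private.

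Two pairs $(c,y)$ and $(c',y')$ from the same answer define the map $z\mapsto(cz+y'-y)/c'$. It sends the value of the first entry to that of the second. There are at most $ms^2$ such maps, including the identity. Let $\mathcal G$ be the set of compositions of $m$ of them. The adversary forms the list
$$\Lambda=\{g(z):\ g\in\mathcal G,\ z\text{ is the fixed point of some }g'\in\mathcal G\text{ with slope}\ne1\}.$$
This needs no knowledge of the template, and $|\Lambda|\le(ms^2)^{2m}$.

Fix a template in which the component of $j$ contains a cycle. Composing the maps around the cycle gives an element of $\mathcal G$ that fixes the value of an entry on it. Its slope is a product of independent uniform nonzero elements, so it differs from $1$ with probability $1-1/(p-1)$. In that case the maps along a path to $j$ show that $x_j\in\Lambda$.

Hence $P_v[v\in\Lambda]\ge\kappa_j(\mathcal T)-1/(p-1)$ for every $v$. By averaging, some $v$ has $P_0[v\in\Lambda]\le(ms^2)^{2m}/p$. ∎

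**Theorem 4.4.** *For every sampling technique $\mathcal T$ and every $\varepsilon\ge0$,*
$$\sup\ \Delta_{P_v,P_w}(\varepsilon)=\kappa_j(\mathcal T).$$
*The supremum ranges over database distributions, values $v,w$ and compositions of queries that are perfectly private on their samples. It is the same for secret and public templates, and for adaptive and nonadaptive queries.*

*Proof.* Condition on the template. If the component of $j$ is a tree, Lemma 4.1 with all $\beta_k$ equal to the identity shows that the answers are independent of $x_j$. So the total variation distance is at most $\kappa_j(\mathcal T)$, even if the template is published. For the converse, let $p\to\infty$ in Lemma 4.5. ∎

## 5. Applications

Table 1 evaluates the results for $m$ adaptive queries, each $g_\gamma$-private.

*Table 1. The worst-case power curve is $g_{2R}$.*

| Template and order | $R$ |
|---|---|
| Partition | $\gamma$ |
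| Chain, asked away from $j$ | $\sqrt m\,\gamma$ |
| Samples meeting only in one common entry, $j$ only in the last | $(1+\sqrt{m-1})\,\gamma$ |
| Chain, asked towards $j$ | $m\gamma$ |
| Any tree, random order | at most $e\sqrt m\,\gamma$ in root mean square |
| Component with a cycle | $\infty$, even for $\gamma=0$ |

The failure of the square-root law does not need the large entries of Lemma 4.2.

**Example 2.** Take uniform bits and the chain $\tau_k=\{k,k+1\}$. Let $a_0=0$ and $\theta=2/(1+e^\varepsilon)$. Query $k$ draws a bit $\xi_k$ with mean $\theta$ and answers
$$a_k=x_{k+1}\oplus\xi_k\,(x_k\oplus a_{k-1}).$$
For each fixed $a_{k-1}$, this is $x_{k+1}$ flipped with probability $1/(1+e^\varepsilon)$, and it is independent of $x_k$. So the query is $(\varepsilon,0)$-SP.

In the adaptive run, $a_k\oplus x_{k+1}=\xi_k\,(a_{k-1}\oplus x_k)$. Hence
$$\Pr[a_m\ne x_{m+1}]=\theta^m/2\le e^{-m\varepsilon/2}/2.$$
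For $\varepsilon=0.01$ and $m=1000$, the last answer equals the critical bit with probability above $0.996$.

For nonadaptive $(\varepsilon,0)$-SP queries on the same chain, Theorem 4.1 bounds the Kullback–Leibler divergence by $m\varepsilon\tanh(\varepsilon/2)\le0.05$. By Pinsker's inequality, no guess then succeeds with probability above $0.58$.

**Example 3.** Consider samples of size $s\ge2$. By Theorem 4.4, a technique preserves perfect privacy for all entries iff all its overlap graphs are forests. Counting edges then gives $ms\le n+m-1$, that is,
$$m\le\frac{n-1}{s-1}.$$
A chain attains the integer part of this bound. The $n/s$ samples of a partition are thus nearly optimal for large $s$. For $n=2^{15}$ and $s=64$, as in [1], the partition has 512 samples and the maximum is 520.

If two partitions into such samples are used one after the other, every vertex of the overlap graph has degree at least two. Every component then contains a cycle, and $\kappa_j=1$ for all $j$.

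## 6. Conclusion

General composition in SP is possible exactly when the critical entry is not connected to a cycle of samples. On trees, nonadaptive queries behave as in DP, while adaptive queries follow the order-dependent law (3). A random order removes the difference between the two up to the factor $e$ in root mean square.

The exactness statements concern the worst case over distributions and queries, and the lower bounds on trees use a known template. Restricted queries may tolerate much more overlap. For instance, short answers on independent samples reveal little mutual information [17]. We have not determined how much a secret template improves on (3) when the single queries have positive leakage.

## References

[1] D. Breutigam, R. Reischuk. Parallel composition for statistical privacy. arXiv:2602.09627, 2026.

[2] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT 2011.

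[3] R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. FOCS 2013.

[4] D. Desfontaines, E. Mohammadi, E. Krahmer, D. Basin. Differential privacy with partial knowledge. arXiv:1905.00650.

[5] S. R. Ganta, S. P. Kasiviswanathan, A. Smith. Composition attacks and auxiliary information in data privacy. KDD 2008.

[6] D. Kifer, A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. ACM Trans. Database Syst. 39, 2014.

[7] J. Bai, G. He, X. Gu, D. Kifer, K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

[8] B. Rassouli, F. E. Rosas, D. Gündüz. Data disclosure under perfect sample privacy. arXiv:1904.01711.

[9] J. Smith et al. Making the most of parallel composition in differential privacy. arXiv:2109.09078.

[10] J. Dong, D. Durfee, R. Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830.

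[11] M. Cesar, R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. arXiv:2004.07223.

[12] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. J. R. Stat. Soc. B 84, 2022.

[13] D. Breutigam, R. Reischuk. Improving statistical privacy by subsampling. arXiv:2504.11429, 2025.

[14] X. Lyu. Composition theorems for interactive differential privacy. NeurIPS 2022.

[15] S. Vadhan, W. Zhang. Concurrent composition theorems for differential privacy. STOC 2023.

[16] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[17] G. Blanc. Subsampling suffices for adaptive data analysis. STOC 2023.
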